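\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}

\title{\bfseries Time reversal in ARCH models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\hrule\vspace{3mm}
{\small\noindent{\bf Abstract.}
This work establishes for ARCH models the counterpart of Weiss's theorem on the time reversibility of linear processes. We find all the reversible ARCH processes of finite or infinite order, with any power and any asymmetry, without assuming a density for the innovations. They have finitely many equal coefficients, placed at equally spaced lags, and generalized Student innovations. In particular, no nondegenerate GARCH process with a lagged volatility term is reversible, whatever the innovation law. For smooth innovation densities we extend the classification to ARMA models with GARCH errors. We also prove that a mixing process with persistent volatility has no backward location-scale representation of any form.

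\medskip\noindent
Time reversibility, ARCH($\infty$) models, ARMA--GARCH models, Student distribution, Mellin transform.}
\vspace{3mm}\hrule

\section{Introduction}

Many series met in finance, economics and the natural sciences are described by letting the past determine the location and the scale of the next observation. This leads to the class of models
\begin{equation}\label{model}
Y_t=m(Y_{t-1},Y_{t-2},\dots)+\sigma(Y_{t-1},Y_{t-2},\dots)\,\epsilon_t,\qquad t\in\Z,
\end{equation}
where $Y$ is strictly stationary, $\sigma>0$, and $\epsilon_t$ is independent of $(Y_s)_{s<t}$. The $\epsilon_t$ are then iid.

Lounis \cite{Lounis} studies optimal tests in models of this type. In his Section 5 he treats negative times by reflecting the index and regarding the reflected series as a model of the same kind. Reflection turns the regressors into future values, so this step raises a question: when does the reversed series $(Y_{-t})$ again satisfy an equation like (\ref{model})? The basic case is \emph{time reversibility}, meaning that $(Y_{-t})$ and $(Y_t)$ have the same law.

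For linear processes the answer goes back to Weiss \cite{Weiss} and was extended in \cite{HLP,BD,Cheng}: a reversible linear process is Gaussian, or else its coefficients are symmetric or skew-symmetric. Such results underlie the methods of \cite{PJGS} for finding the direction of time. For ARCH models, asymmetry in time has been measured by simulation and through particular correlation functions \cite{Zumbach,CB}. It is not automatic: reversible ARCH processes with Student innovations appear in \cite{PW} for order one and in \cite{ZBCS} for every finite order. To our knowledge, it has not been determined which ARCH processes are reversible.

The closest uniqueness results concern two random variables with a joint density. We can cite \cite{ACS,LM} for conditional laws in scale families, \cite{ZH} for additive noise and \cite{Immer} for location-scale noise. Such results apply to a Markov chain after conditioning on the intermediate observations. A GARCH process has no last lag, so this reduction is not available. Moreover, we do not wish to assume a density.

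Our method is to condition on all but finitely many observations being infinitesimally small. Comparison with a zero configuration is a device from the theory of Markov fields \cite{Besag}. Here it gives an exact identity between measures. Landau's theorem on Laplace transforms then forces the innovations to have a smooth density, and a sign argument excludes infinite memory.

The plan is the following. Section 2 gives the classification for an arbitrary innovation law. Section 3 adds an ARMA part. Section 4 allows the backward model to be arbitrary. Section 5 contains examples, and Section 6 the proofs. The exceptional processes are examined in the Appendix.

\section{The reversal of time when the innovation law is arbitrary}

\subsection{Assumptions and main result}

Fix $\delta>0$, write $y^\pm=\max(\pm y,0)$, and consider
\begin{equation}\label{arch}
Y_t=\sigma_t\epsilon_t,\qquad
\sigma_t^\delta=\omega+\sum_{j\ge1}\big\{\alpha_j^+(Y_{t-j}^+)^\delta+\alpha_j^-(Y_{t-j}^-)^\delta\big\}.
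\end{equation}
This contains the ARCH, GARCH, IGARCH and FIGARCH models, their threshold and power versions, and the linear duration models; see \cite{FZ}. We use the following assumptions.
\begin{itemize}
\item[$(A_1)$] $Y$ is strictly stationary, $\omega>0$, $\alpha_j^\pm\ge0$, the series converges a.s., and $\epsilon_t$ is independent of $(Y_s)_{s<t}$.
\item[$(A_2)$] At least one of the following holds.
\begin{itemize}
\item[$(A_{2.1})$] $\E\log\sigma_0<\infty$.
\item[$(A_{2.2})$] The sequences $(\alpha_j^\pm)$ are eventually nonincreasing.
\item[$(A_{2.3})$] For all large $j$, $\alpha_j^\pm=\sum_{i=1}^p\beta_i\alpha_{j-i}^\pm$, where $\beta_i\ge0$ and $\sum\beta_i<1$. This is the GARCH case.
\end{itemize}
\item[$(A_3)$] For some $j$, the variable $\alpha_j^+(\epsilon_0^+)^\delta+\alpha_j^-(\epsilon_0^-)^\delta$ is not a.s.\ constant.
\end{itemize}
Let $\mathcal A_\delta$ be the class of processes satisfying (\ref{arch}), $(A_1)$ and $(A_2)$. Assumption $(A_3)$ only says that there is an ARCH effect. The law of $\epsilon_0$ may be discrete, singular, asymmetric or one-sided. We call a sign, $+$ or $-$, \emph{charged} if $\epsilon_0$ takes it with positive probability.

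\begin{Theorem}\label{T1}
Let $Y\in\mathcal A_\delta$ satisfy $(A_3)$. The following statements are equivalent.
\begin{itemize}
\item[(a)] $Y$ is time reversible.
\item[(b)] $(Y_{-t})$ belongs to $\mathcal A_\delta$, with some coefficients and some innovation law.
\item[(c)] There exist integers $d,q\ge1$ and reals $\alpha^\pm>0$, $\gamma>0$, $r>(q+1)\gamma$ with two properties. First, for each charged sign,
\[
\alpha_j^\pm=\alpha^\pm\ \text{ if } j\in\{d,2d,\dots,qd\},\qquad \alpha_j^\pm=0\ \text{ otherwise}.
\]
Second, $\alpha^+(\epsilon_0^+)^\delta+\alpha^-(\epsilon_0^-)^\delta$ is independent of the sign of $\epsilon_0$ and has a density proportional to $z^{\gamma-1}(1+z)^{-r}$ on $(0,\infty)$.
\end{itemize}
\end{Theorem}

\subsection{The classical ARCH and GARCH models}

\begin{Corollary}\label{C1}
Let $Y\in\mathcal A_2$ satisfy $(A_3)$, with $\alpha_j^+=\alpha_j^-=\alpha_j$.
\begin{itemize}
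\item[(i)] If infinitely many $\alpha_j$ are positive, then $Y$ is not reversible. This covers every GARCH equation with a lagged volatility term.
\item[(ii)] Suppose that $\epsilon_0$ has variance one and a density which is continuous and positive at $0$. Then $Y$ is reversible if and only if, for some $d,q\ge1$ and $\nu>\max(q,2)$, the innovation is standardized Student with $\nu$ degrees of freedom and
\begin{equation}\label{student}
\sigma_t^2=\omega+\frac1{\nu-2}\big(Y_{t-d}^2+Y_{t-2d}^2+\dots+Y_{t-qd}^2\big).
\end{equation}
\end{itemize}
\end{Corollary}
Indeed, in (c) the density of $\epsilon_0$ is a multiple of $|u|^{2\gamma-1}(1+\alpha u^2)^{-r}$ on each half-line. Continuity and positivity at $0$ give $\gamma=1/2$ and symmetry. With $r=(\nu+1)/2$, the variance is $1/(\alpha(\nu-2))$.

\section{ARMA models with GARCH errors}

\subsubsection*{Notations and assumptions}

Let $B$ be the backshift operator. Let $\Psi$ be a real rational function without zeros or poles on the unit circle, and define $\Psi(B)$ by the Laurent expansion of $\Psi$ on that circle. Noncausal and noninvertible filters are thus allowed. As in \cite{Lounis}, for a density $f$ we put $M_f=f'/f$ and $N_f(u)=1+uM_f(u)$.
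\begin{itemize}
\item[$(A_4)$] $\epsilon_0$ has a positive density $f$ of class $C^3$, and $|M_f(u)|\le C(1+|u|)^\kappa$ for some $C$ and $\kappa\ge0$.
\end{itemize}
The normal and Student laws satisfy $(A_4)$.

\begin{Theorem}\label{T2}
Let $e_t=\sigma_t\epsilon_t$, $\sigma_t^2=\omega+\sum_j\alpha_je_{t-j}^2$, belong to $\mathcal A_2$ and satisfy $(A_4)$ and $\E\log^+|e_0|<\infty$. Suppose that the $\alpha_j$ are not all zero and that $\alpha_j=O(\rho^j)$ for some $\rho<1$. Then $\Psi(B)e$ is time reversible if and only if $e$ is of the form (c) and
\[
\Psi(z)=\pm z^k\,\Psi(1/z)\qquad\text{for some }k\in\Z .
\]
\end{Theorem}

\subsubsection*{Consequence}
For a causal and invertible ARMA filter, the last condition forces $\Psi$ to be constant. Under the assumptions of the theorem, a process with both a nontrivial ARMA part of this kind and an ARCH effect is therefore never reversible.

\section{Generalization to arbitrary backward models}

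We return to (\ref{model}). A sequence is called \emph{tempered} if its $t$-th term is $O(e^{\varepsilon|t|})$ for every $\varepsilon>0$. If $\E\log^+|Y_0|<\infty$, then $Y$ is a.s.\ tempered. In the next assumptions, $y=(y_1,y_2,\dots)$ and $y'$ range over the tempered sequences of lagged values, $c>0$ and $\rho,\theta\in(0,1)$.
\begin{itemize}
\item[$(A_5)$] $\E\log^+|Y_0|<\infty$, $\sigma\ge c$, and $|m(y)-m(y')|+|\sigma(y)-\sigma(y')|\le C\sum_j\rho^j|y_j-y_j'|$.
\item[$(A_6)$] $|m|\le C_0\sigma$, and $\sigma(y)\ge c\,\theta^j|y_j|$ for every $j\ge1$.
\item[$(A_7)$] The $\sigma$-field $\bigcap_n\sigma(Y_t,\,t\ge n)$ is trivial. Strong mixing is sufficient for this.
\end{itemize}

\begin{Theorem}\label{T3}
Let $Y$ satisfy (\ref{model}) and $(A_4)$--$(A_7)$. Then there are no measurable functions $\tilde m$ and $\tilde\sigma>0$ of $(Y_1,Y_2,\dots)$ such that $(Y_0-\tilde m)/\tilde\sigma$ is independent of $(Y_1,Y_2,\dots)$.
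\end{Theorem}
For these processes, independent standardized residuals exist in only one direction of time, however the model in the other direction is chosen.

\section{Examples}

\subsubsection*{Example 1: \emph{ARCH(2) model}}
Suppose $(\alpha_1,\alpha_2)\ne(0,0)$. With normal innovations the process is never reversible. With standardized Student innovations it is reversible exactly when $(\nu-2)(\alpha_1,\alpha_2)$ equals $(1,0)$, $(0,1)$ or $(1,1)$.

\subsubsection*{Example 2: \emph{GARCH(1,1) model}}
Let $\sigma_t^2=\omega_0+\alpha Y_{t-1}^2+\beta\sigma_{t-1}^2$ with positive parameters and $\epsilon_0^2$ nondegenerate. A stationary solution is never reversible, and no moment is needed for this. Under $(A_4)$ and $\E\epsilon_0^2=1$ it is mixing and has a finite moment of positive order \cite[Chapters 2 and 3]{FZ}, so Theorem \ref{T3} applies as well.

\subsubsection*{Example 3: \emph{AR(1) model with GARCH(1,1) errors}}
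Let $Y_t=\phi Y_{t-1}+e_t$, where $e$ is as in Example 2, with $(A_4)$ and $\E\epsilon_0^2=1$. Theorem \ref{T2} excludes reversibility for all $|\phi|<1$. If $\phi^2<\beta$, the Cauchy--Schwarz inequality gives $|\sum_{j\ge1}\phi^je_{t-j}|\le C_0\sigma_t$. Hence $|Y_{t-j}|\le C\sigma_{t-j+1}\le C\beta^{-j/2}\sigma_t$, and $(A_6)$ holds.

\section{Proofs of the results}

\emph{The letter $C$ denotes constants whose value may change.}

\subsection*{Proof of Theorem \ref{T1}}

Clearly (a) implies (b). The Appendix shows that (c) implies (a), and that stationarity forces $r>(q+1)\gamma$ once the rest of (c) holds. We now assume (b).

Put $X_t=\operatorname{sign}(Y_t)|Y_t|^\delta$, $S_t=\sigma_t^\delta/\omega$ and $a_j^\pm=\alpha_j^\pm/\omega$. With tildes for the backward model,
\begin{equation}\label{two}
X_t=S_t\eta_t=\tilde S_t\tilde\eta_t,\qquad
S_t=1+\sum_{j\ge1}a_j(X_{t-j}),\qquad \tilde S_t=1+\sum_{j\ge1}\tilde a_j(X_{t+j}),
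\end{equation}
where $a_j(x)=a_j^+x^++a_j^-x^-$, and similarly for $\tilde a_j$. Here $\eta_t$ is independent of the past and $\tilde\eta_t$ of the future. Let $\mu_S$ and $\tilde\mu_S$ be the laws of $S\eta_0$ and $S\tilde\eta_0$ for a number $S\ge1$, and let $\mu=\mu_1$, $\tilde\mu=\tilde\mu_1$.

The variables $X_t,\eta_t,\tilde\eta_t$ have the same sign. We set the coefficients of an uncharged sign to zero. The series $\sum_ja_j(\eta_{-j})\le S_0$ has independent terms and converges, so $\sum_ja_j^\pm<\infty$. Likewise $\sum_j\tilde a_j^\pm<\infty$.

For $t\ge1$, let $R_t=\sum_{j\ge t}a_j(X_{t-j})$ be the contribution of $(X_s)_{s\le0}$ to $S_t$. It has the law of a remainder of the series $S_0$, so it tends to $0$ in probability. Under $(A_{2.1})$, $\E\log(1+R_t)\to0$. Under $(A_{2.2})$, $R_t$ is eventually nonincreasing, and under $(A_{2.3})$, $R_t=\sum_i\beta_iR_{t-i}$ eventually; in both cases $R_t\to0$ a.s. Thus, in all cases,
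\begin{equation}\label{cesaro}
\Sigma_N/N\stackrel{\PP}{\longrightarrow}0,\qquad\text{where }\ \Sigma_N=\sum_{t=1}^N\log(1+R_t).
\end{equation}
The same holds backward. Finally, let
\[
L(s)=\E|X_0|^{-s}=\E S_0^{-s}\,\E|\eta_0|^{-s}=\E\tilde S_0^{-s}\,\E|\tilde\eta_0|^{-s},\qquad
\gamma=\sup\{s\ge0:L(s)<\infty\}.
\]

\subsubsection*{Behaviour of the innovations near zero}

\begin{lemma}\label{L1}
\begin{itemize}
\item[(i)] The $\tilde a_j$ do not all vanish. Let $d$ and $\tilde d$ be the first lags with $a_d\not\equiv0$ and $\tilde a_{\tilde d}\not\equiv0$. Then $\PP(X_0=0)=0$, and $a_d^\pm,\tilde a_{\tilde d}^\pm>0$ for each charged sign.
\item[(ii)] $\eta_0$ is not a function of its sign.
\item[(iii)] $\gamma<\infty$.
\end{itemize}
\end{lemma}

\noindent\emph{Proof.} (i) If all $\tilde a_j$ vanish, then $X$ is iid. The conditional law $\mu_{S_0}$ is then nonrandom, so $S_0$ is constant. Its independent summands are constant too, which contradicts $(A_3)$.

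The sign of $X_0$, with values in $\{-,0,+\}$, is that of $\tilde\eta_0$. It is therefore independent of the future. We have $|X_d|=(V+S_0a_d(\eta_0))|\eta_d|$, where $(V,S_0)$, $\eta_0$ and $\eta_d$ are independent. Now $a_d(\eta_0)>0$ for one charged sign. If it vanished for another value of the sign having positive probability, then $\E(e^{-|X_d|}\mid\operatorname{sign}X_0)$ would not be constant. The backward argument is the same.

(ii) Otherwise, by $(A_3)$, $\eta_0$ takes two values $u>0>v$, and there is a first $j$ with $a_j(u)\ne a_j(v)$. Run the recursion with $\eta_0=u$ and with $\eta_0=v$, keeping the past and the later innovations fixed. The values of $S_1,\dots,S_{j-1}$ agree, while those of $S_j$ differ by $(a_j(u)-a_j(v))S_0$. So the law of $|X_j|$ depends on the sign of $X_0$, which is impossible.

(iii) By (ii), after changing $X$ into $-X$ if necessary, there are $0<u<u'$ such that $(0,u]$ and $[u',\infty)$ have positive $\mu$-measure. Regard $\tilde S_0$ as a function of $(X_s)_{s\le0}$ and $\eta_1,\eta_2,\dots$. Raising a positive innovation changes no sign and lowers no $|X_t|$. Consequently,
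\begin{equation}\label{mono}
\text{moving $\eta_{\tilde d}$ from $(0,u]$ to $[u',\infty)$ raises $\tilde S_0$ by at least } \Delta=\tilde a_{\tilde d}^+(u'-u)>0.
\end{equation}
Let $s_*$ be the essential infimum of $\tilde S_0$. By (\ref{mono}) and Fubini's theorem, $\tilde S_0\ge s_*+\Delta$ a.s.\ on $A=\{\eta_{\tilde d}\ge u'\}$. This event is independent of $X_0$, so
\[
\PP(A)\,L(s)\le(s_*+\Delta)^{-s}\,\E|\tilde\eta_0|^{-s}.
\]
If $\gamma=\infty$, we obtain $\PP(A)\,\E\tilde S_0^{-s}\le(s_*+\Delta)^{-s}$ for all $s>0$. This is false for large $s$. \hfill$\square$

\begin{lemma}\label{L2}
$\PP(|\eta_0|\le u)+\PP(|\tilde\eta_0|\le u)\le Cu^\gamma$ for all $u>0$.
\end{lemma}

\noindent\emph{Proof.} If $L(\gamma)<\infty$, this is Markov's inequality. Suppose $L(\gamma)=\infty$. Then $\gamma>0$ and $L(s)\to\infty$ as $s\uparrow\gamma$.

Let $\PP^0$ be the law of $(X_t)_{t\ne0}$ when the forward recursion is run with $\eta_0$ replaced by $0$. Define $\tilde\PP^0$ in the same way from the backward recursion. Let $F$ be a compactly supported $C^1$ function of finitely many $X_t$, $t\neq0$, and put
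\[
A_F(s)=\E^0(S_0^{-s}F)/\E S_0^{-s},\qquad \tilde A_F(s)=\tilde\E^0(\tilde S_0^{-s}F)/\E\tilde S_0^{-s}.
\]
These functions are holomorphic near $\gamma$.

With the past and the later innovations fixed, induction shows that $\log S_t$ is Lipschitz in $X_0$, with constant $t\max_ja_j^\pm$. Replacing $X_0$ by $0$ therefore changes $F$ by at most $C\min(1,|X_0|)$. Hence $\E(|X_0|^{-s}F)-L(s)A_F(s)$ extends holomorphically to a neighbourhood of $\gamma$. The same holds with $\tilde A_F$. It follows that $L\cdot(A_F-\tilde A_F)$ is holomorphic near $\gamma$.

Since $L$ is unbounded, $A_F(\gamma)=\tilde A_F(\gamma)$ for all $F$. Thus $S_0^{-\gamma}\PP^0$ and $\tilde S_0^{-\gamma}\tilde\PP^0$ have the same normalization $\mathbf Q$, and
\[
(A_F-\tilde A_F)'(\gamma)=\operatorname{Cov}_{\mathbf Q}\big(F,\ \log\tilde S_0-\log S_0\big).
\]
Under $\mathbf Q$ the variables $\eta_1,\eta_2,\dots$ are still iid with law $\mu$ and independent of the past. By (\ref{mono}), $\tilde S_0/S_0$ is not constant, so the covariance is nonzero for some $F$. Therefore $L$ has a simple pole at $\gamma$, and so has $\E|\eta_0|^{-s}$.

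We finish as in the proof of the Wiener--Ikehara theorem. For small $\lambda>0$, let $K(v)=\int_{-\lambda}^\lambda(1-|\tau|/\lambda)e^{i\tau v}d\tau\ge0$. For $s<\gamma$ close to $\gamma$,
\[
\E\big[|\eta_0|^{-s}K(\log(u/|\eta_0|))\big]=\int_{-\lambda}^{\lambda}(1-|\tau|/\lambda)\,u^{i\tau}\,\E|\eta_0|^{-s-i\tau}\,d\tau .
\]
The pole contributes $C\int_0^\infty e^{-(\gamma-s)v}K(v+\log u)\,dv\le C\int K$, and the holomorphic part is bounded. Let $s\uparrow\gamma$. Since $K>0$ on $[0,\log2]$, we get $\PP(u/2<|\eta_0|\le u)\le Cu^\gamma$. It remains to sum over dyadic intervals. The proof for $\tilde\eta_0$ is identical. \hfill$\square$

\subsubsection*{The fundamental identity}

For a finite $\Lambda\subset\Z$, extend $x\in\R^\Lambda$ by zero outside $\Lambda$, and define $S_t(x)$, $\tilde S_t(x)$ by (\ref{two}).

\begin{Proposition}\label{P1}
There is $c_0>0$ such that, for every finite $\Lambda$, we have the equality of measures
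\begin{equation}\label{vac}
\prod_{t\notin\Lambda}S_t(x)^{-\gamma}\prod_{t\in\Lambda}\mu_{S_t(x)}(dx_t)
=c_0^{|\Lambda|}\prod_{t\notin\Lambda}\tilde S_t(x)^{-\gamma}\prod_{t\in\Lambda}\tilde\mu_{\tilde S_t(x)}(dx_t).
\end{equation}
The kernels are composed in increasing order of $t$ on the left, and in decreasing order on the right.
\end{Proposition}

\noindent\emph{Proof. Step 1.} We construct weights $\phi_k\ge0$ and constants $c,\tilde c>0$ with the following properties. The measures $\phi_k\mu_S$ and $\phi_k\tilde\mu_S$ have masses bounded uniformly in $k$ and $S\ge1$. Whenever $S_k\to S$,
\begin{equation}\label{weights}
\phi_k\mu_{S_k}\to cS^{-\gamma}\delta_0,\qquad \phi_k\tilde\mu_{S_k}\to\tilde cS^{-\gamma}\delta_0\qquad\text{weakly}.
\end{equation}
If $L(\gamma)=\infty$, take $\phi_k(x)=|x|^{-s_k}/L(s_k)$ with $s_k\uparrow\gamma$. The mass of $\phi_k\mu_S$ is $S^{-s_k}/\E S_0^{-s_k}$, and its part outside any neighbourhood of $0$ tends to zero.

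If $L(\gamma)<\infty$, let $T_1(u)=\E(|\eta_0|^{-\gamma};|\eta_0|\le u)$, define $T_2$ likewise from $\tilde\eta_0$, and put $T=T_1+T_2$. By the definition of $\gamma$, there is no $\varepsilon>0$ with $T(u)=O(u^\varepsilon)$ at $0$. So there are $u_k<1/k$ with $T(u_k/k)\ge(1-1/k)T(u_k)>0$. Take $\phi_k(x)=|x|^{-\gamma}1\{|x|\le u_k\}/T(u_k)$. The mass of $\phi_k\mu_S$ is $S^{-\gamma}T_1(u_k/S)/T(u_k)$. As $T_1$ and $T_2$ are monotone, (\ref{weights}) holds along a subsequence, with $c+\tilde c=1$. Computing $\lim\E\phi_k(X_0)$ in both directions gives $c\,\E S_0^{-\gamma}=\tilde c\,\E\tilde S_0^{-\gamma}$, so both constants are positive.

\smallskip\noindent\emph{Step 2.} Let $\Lambda\subset W=\{1,\dots,N\}$, and let $F$ be continuous with compact support in $\R^\Lambda$. Condition on $(X_s)_{s\le0}$ and apply (\ref{weights}) successively, starting from the last coordinate. We find that $\E[F(X_\Lambda)\prod_{t\in W\setminus\Lambda}\phi_k(X_t)]$ tends to
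\[
c^{N-|\Lambda|}\,\E\big(e^{-\gamma\Sigma_N}J\big),
\]
where
\[
J=\int F(x)\prod_{t\in W\setminus\Lambda}\Big(\frac{1+R_t}{S_t(x)+R_t}\Big)^{\gamma}\ \prod_{t\in\Lambda}(1+R_t)^\gamma\mu_{S_t(x)+R_t}(dx_t).
\]
Conditioning instead on $(X_s)_{s>N}$ gives a second expression for the same limit. It involves the contributions $\tilde R_t$ of these variables to $\tilde S_t$. Divide both expressions by their common value for $\Lambda=\emptyset$, $F=1$. We obtain
\begin{equation}\label{finite}
\E_NJ=(c/\tilde c)^{|\Lambda|}\,\tilde\E_N\tilde J,
\end{equation}
where $\PP_N$ is the probability with density proportional to $e^{-\gamma\Sigma_N}$, and $\tilde\PP_N$ is its backward analogue.

\smallskip\noindent\emph{Step 3.} The density of $\PP_N$ is a nonincreasing function of $\Sigma_N$. Hence $\PP_N(\Sigma_N>\varepsilon N)\le\PP(\Sigma_N>\varepsilon N)$, and (\ref{cesaro}) gives
\[
\frac1N\sum_{t=1}^N\big\{\E_N\min(1,R_t)+\tilde\E_N\min(1,\tilde R_t)\big\}\to0 .
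\]
By averaging, we can choose $n=n(N)\in[N/3,2N/3]$ such that, for each fixed $t$, $R_{n+t}\to0$ in $\PP_N$-probability and $\tilde R_{n+t}\to0$ in $\tilde\PP_N$-probability.

Apply (\ref{finite}) to the translate $\Lambda+n$ of a fixed set $\Lambda$. By Lemma \ref{L2}, $J$ and $\tilde J$ are uniformly bounded. Each ratio in the first product in $J$ lies between $1/S_t(x)$ and $1$, and $\sum_t(S_t(x)-1)$ converges uniformly on compact sets. So the product of the distant factors is uniformly close to $1$. Hence $\E_NJ$ tends to the integral of $F$ against the left side of (\ref{vac}). The same argument applies to $\tilde J$, and (\ref{vac}) follows with $c_0=c/\tilde c$. \hfill$\square$

\subsubsection*{Existence of a smooth density}

We use Landau's theorem \cite[Chapter II, Theorem 5b]{Widder}: if the Laplace transform of a positive measure on $[0,\infty)$ has a finite abscissa of convergence, then that real point is a singularity of the transform.

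\begin{lemma}\label{L3}
We have $\gamma>0$. On each charged half-line, $\mu$ and $\tilde\mu$ have densities $|y|^{\gamma-1}e^{g(y)}$ and $|y|^{\gamma-1}e^{\tilde g(y)}$, where $g$ and $\tilde g$ are smooth up to the endpoint $0$.
\end{lemma}

\noindent\emph{Proof.} After changing $X$ into $-X$ if necessary, $M(s)=\int_0^1x^{-s}\mu(dx)$ has abscissa of convergence $\gamma$. For $\Lambda=\{0\}$, (\ref{vac}) reads
\begin{equation}\label{one}
\Pi\,\mu=c_0\,\tilde\Pi\,\tilde\mu,\qquad \Pi(x)=\prod_j(1+a_j(x))^{-\gamma},\quad \tilde\Pi(x)=\prod_j(1+\tilde a_j(x))^{-\gamma}.
\end{equation}
Next take $\Lambda=\{0,d\}$, with first coordinate $x>0$ and second coordinate $y$ in a charged half-line. Let $\Theta$ and $\tilde\Theta$ be the two products over $t\notin\Lambda$. Put $a=a_d^+>0$ and $b=b(y)=1+\tilde a_d(y)$. Dividing (\ref{vac}) by $\Theta$ and eliminating $\tilde\mu$ with (\ref{one}), we get
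\begin{equation}\label{pair}
\iint F(x,(1+ax)y)\,\mu(dx)\mu(dy)=\iint F(bx,y)\,w(x,y)\,\mu(dx)\mu(dy),
\end{equation}
where
\[
w(x,y)=\frac{\tilde\Theta(bx,y)\,\Pi(x)\Pi(y)}{\Theta(bx,y)\,\tilde\Pi(x)\tilde\Pi(y)}.
\]
The coefficients are summable, so $w$ is smooth on the closed quadrant. Directly from the definitions, $w(0,y)=b^\gamma$ and $w(x,0)=(1+ax)^{-\gamma}$. Put $w_1(y)=\partial_xw(0,y)$, so that $w_1(0)=-\gamma a$.

Take $F=x^{-s}\chi(x)\psi(y)$. Here $\chi$ is a smooth cutoff equal to $1$ near $0$, and $\psi$ is smooth with compact support in the open half-line. Expand both sides of (\ref{pair}) to first order in $x$. The remainders are $O(x^2)$, so
\begin{equation}\label{mellin}
M(s)\int(1-b^{\gamma-s})\psi\,d\mu+M(s-1)\int(ay\psi'-b^{-s}w_1\psi)\,d\mu
\end{equation}
extends holomorphically to $\operatorname{Re}s<\gamma+2$. We claim that there is a real $c_1$ such that, for all $\psi$,
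\begin{equation}\label{weak}
c_1\int(1-b^{-1})\psi\,d\mu+\int(ay\psi'-b^{-\gamma-1}w_1\psi)\,d\mu=0.
\end{equation}
If $b\equiv1$, this follows because $M(s-1)$ is singular at $\gamma+1$. Otherwise $b>1$ on the open half-line. Choose $\psi\ge0$ with $\int\psi\,d\mu>0$. The coefficient of $M(s)$ in (\ref{mellin}) then has a simple zero at $\gamma$ and no other real zero. So (\ref{mellin}) continues $M$ meromorphically, first to $\operatorname{Re}s<\gamma+1$ and then to $\operatorname{Re}s<\gamma+2$, with at most simple poles at $\gamma$ and $\gamma+1$. By Landau's theorem the residue at $\gamma$ is not zero. Taking the residue of (\ref{mellin}) at $\gamma+1$, now for an arbitrary $\psi$, gives (\ref{weak}).

Equation (\ref{weak}) says that $(y\mu)'=h\mu$ in the sense of distributions, where
\[
h=\{c_1(1-b^{-1})-b^{-\gamma-1}w_1\}/a .
\]
This function is smooth up to $0$, and $h(0)=\gamma$. Thus $\mu$ has the stated form, with $g'(y)=(h(y)-\gamma)/y$. Its mass is finite, so $\gamma>0$. The assertion for $\tilde\mu$ follows from (\ref{one}). \hfill$\square$

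\subsubsection*{Finiteness of the memory}

By Lemma \ref{L3}, identity (\ref{vac}) becomes, when all $x_t$ with $t\in\Lambda$ have charged signs,
\begin{equation}\label{V}
\sum_{t\in\Lambda}g(x_t/S_t)-\gamma\sum_{t\in\Z}\log S_t
=|\Lambda|\log c_0+\sum_{t\in\Lambda}\tilde g(x_t/\tilde S_t)-\gamma\sum_{t\in\Z}\log\tilde S_t .
\end{equation}
Take $\Lambda=\{0,n\}$ with $n\ge1$, $x_0=x$ of charged sign $\varsigma$, and $x_n=y$. Differentiate with respect to $|x|$ at $0$, and subtract the limit of the result as $y\to0$. Write $\varphi(u)=u/(1+u)$, and let $-\gamma\tilde a_0^\varsigma$ denote the derivative of $\tilde g(x)$ in $|x|$ at $0$. We obtain
\begin{equation}\label{En}
\gamma^{-1}a_n^\varsigma\,yg'(y)=\sum_{j\ge1}a_{n+j}^\varsigma\,\varphi(a_j(y))-\sum_{j\ge0}\tilde a_j^\varsigma\,\varphi(\tilde a_{n+j}(y)).
\end{equation}
Let $y$ have the sign $\varsigma$ too. The case $n=d$ gives an expansion
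\[
\gamma^{-1}yg'(y)=\sum_{v>0}p(v)\,\varphi(v|y|),\qquad \sum_v|p(v)|<\infty,
\]
over a bounded set of values $v$ which can accumulate only at $0$. The coefficients of such an expansion are unique, because the sum is a meromorphic function of $|y|$ whose residue at $-1/v$ determines $p(v)$.

Suppose that $a_n^\varsigma>0$ for infinitely many $n$. Given $v>0$, choose such an $n$ so large that $\tilde a^\varsigma_{n+j}<v$ for all $j\ge0$. Only the first sum in (\ref{En}) can then contain $\varphi(v|y|)$, so $p(v)\ge0$. This holds for every $v$, whence $yg'(y)\ge0$. But then $|y|^{\gamma-1}e^{g(y)}$ is not integrable. So only finitely many $a_j^\pm$ are nonzero. By symmetry, the same holds for the $\tilde a_j^\pm$.

\subsubsection*{Identification of the model}

Apply (\ref{En}) at the last lag $n$ with $a_n^\varsigma>0$. The first sum vanishes, and $g'$ cannot vanish on a charged half-line. So the last backward lag of each charged sign is at least $n$. By symmetry, all these last lags have a common value $n^*$. For $n=n^*$, (\ref{En}) gives $yg'(y)=-r\varphi(\tilde a_{n^*}(y))$, with the same $r$ for both signs of $y$. Thus, on each charged half-line,
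\begin{equation}\label{beta}
e^{g(y)}\propto(1+\tilde a_{n^*}(y))^{-r},\qquad\text{and likewise}\qquad e^{\tilde g(y)}\propto(1+a_{n^*}(y))^{-\tilde r}.
\end{equation}
Integrability requires $r,\tilde r>\gamma$.

Fix a charged sign, say $+$, and omit it from the notation. Substituting (\ref{beta}) in (\ref{V}), and letting $x\to0$ to determine the constant, we get
\[
\prod_{t\in\Z}S_t^{\,r-\gamma}\,(S_t+\tilde a_{n^*}x_t)^{-r}
=\prod_{t\in\Z}\tilde S_t^{\,\tilde r-\gamma}\,(\tilde S_t+a_{n^*}x_t)^{-\tilde r}.
\]
All the factors are powers of affine forms with constant term $1$. The logarithms of distinct nonconstant forms of this kind are linearly independent. Let $\Lambda$ be a long interval centred at $0$, and consider the forms which involve $x_0$. On each side they are pairwise distinct, since the second kind has one more variable than the first. Comparing the signs of the exponents, and then the last variable of each form, we find
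\[
S_t=\tilde S_{t-d-n^*},\qquad S_t+\tilde a_{n^*}x_t=\tilde S_{t-n^*}+a_{n^*}x_{t-n^*}.
\]
These relations give $a_d=\tilde a_{n^*}$ and $a_{j+d}=\tilde a_{n^*-j}=a_j$ for $0<j<n^*$. Since $a_1=\dots=a_{d-1}=0$, the nonzero coefficients are $a_d=a_{2d}=\dots=a_{qd}$, with $qd=n^*$.

The integers $d$ and $n^*$ do not depend on the sign. By (\ref{beta}), given the sign, $a_d(\eta_0)$ has a density proportional to $z^{\gamma-1}(1+z)^{-r}$. This variable is the one appearing in (c). \hfill$\square$

\subsection*{A lemma on translations}

For a tempered two-sided sequence $y$, let $m_t$ and $\sigma_t$ be the values of $m$ and $\sigma$ at $(y_{t-1},y_{t-2},\dots)$. Put $u_t=(y_t-m_t)/\sigma_t$ and $\ell_t(y)=\log f(u_t)-\log\sigma_t$.

\begin{lemma}\label{L4}
Assume (\ref{model}), $(A_4)$ and $(A_5)$, and let $h\in\R^\Z$ have finite support. The series $\Delta_h(y)=\sum_t\{\ell_t(y+h)-\ell_t(y)\}$ converges for every tempered $y$. It is continuous under pointwise convergence of $y$ dominated by a tempered sequence. For every measurable $F\ge0$,
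\begin{equation}\label{shift}
\E F(Y-h)=\E\big[F(Y)e^{\Delta_h(Y)}\big].
\end{equation}
\end{lemma}

\noindent\emph{Proof.} By the mean value inequality,
\begin{equation}\label{mv}
|\ell_t(y+h)-\ell_t(y)|\le C\Big(\sum_{s\le t}\rho^{t-s}|h_s|\Big)\sup\frac{(1+|u_t|)^{\kappa+1}}{\sigma_t},
\end{equation}
where the supremum is over the segment from $y$ to $y+h$. These suprema form a tempered sequence, which gives the first two assertions. On $\sigma(y_s,\,s\le n)$, the density of the law of $Y-h$ with respect to that of $Y$ is the exponential of the sum over $t\le n$. A locally absolutely continuous law is absolutely continuous if its densities have an a.s.\ finite limit under that law, and the limit is then the density \cite[Chapter VII, \S6]{Shiryaev}. This applies because $Y-h$ is tempered. \hfill$\square$

\subsection*{Proof of Theorem \ref{T2}}

We may take $\omega=1$. Put $U(z)=\Psi(z)/\Psi(1/z)$. The filters involved are bijections of the set of tempered sequences. So $\Psi(B)e$ is reversible if and only if $U(B)e$ has the law of $(e_{-t})$.

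Suppose first that $U=\pm z^k$. The condition then implies $(e_{-t})\in\mathcal A_2$, and Theorem \ref{T1} gives (c). Conversely, under (c) and $(A_4)$ the process $e$ is reversible and has the law of $-e$, so the condition holds.

It remains to derive a contradiction when the condition holds and $U\ne\pm z^k$. Identify a finitely supported sequence $x$ with the Laurent polynomial $\sum x_tz^t$. Write $U=\tilde P/P$ with coprime Laurent polynomials, where $P=\sum P_tz^t$ is a polynomial and $P_0\ne0$. Since $U(z)U(1/z)=1$, the polynomial $P(z)$ divides $\tilde P(1/z)$ and is coprime to $P(1/z)$. It is nonconstant and has no root on the unit circle.

\subsubsection*{A deterministic identity}
Lemma \ref{L4} applies to $e$ with $m=0$, and in reflected form to $U(B)e$. For each finitely supported $w$, it gives $\Delta_{Pw}(e)=\tilde\Delta_{\tilde Pw}(U(B)e)$ a.s. By (\ref{shift}), this remains true after adding to $e$ any finitely supported rational sequence. By continuity, it remains true after replacing $e$ by $0$ on $[-n,n]$. Letting $n\to\infty$, we get
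\begin{equation}\label{HH}
H(Pw)=\tilde H(\tilde Pw),\qquad\text{where }H(x)=\Delta_x(0),\quad\tilde H(x)=\tilde\Delta_x(0).
\end{equation}
For a finitely supported $x$, put
\begin{equation}\label{grad}
D_t(x)=\partial_{x_t}H(x)-M_f(0)=\frac{M_f(u_t)}{\sigma_t}-M_f(0)-x_t\sum_{j\ge1}\alpha_j\frac{N_f(u_{t+j})}{\sigma_{t+j}^2},
\end{equation}
and define $\tilde D_t$ in the same way from $\tilde H$. If $x_t=0$, then $D_t(x)=M_f(0)(\sigma_t^{-1}-1)$. Differentiate (\ref{HH}) in $w_s$ and subtract the value at $w=0$. This gives
\begin{equation}\label{DD}
\sum_tP_{t-s}D_t(Pw)=\sum_t\tilde P_{t-s}\tilde D_t(\tilde Pw),\qquad s\in\Z.
\end{equation}

\subsubsection*{A divisibility property}
We claim that either $M_f(0)=0$ or only finitely many $\alpha_j$ are positive. Suppose the contrary, and take for $w$ the constant polynomial $\xi\in\R$. The right side of (\ref{DD}) vanishes for large $s$. Therefore
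\[
\sum_{t\ge s}P_{t-s}\big\{(1+\xi^2b_t)^{-1/2}-1\big\}=0\quad\text{for all }\xi,\qquad\text{where } b_t=\sum_j\alpha_jP_{t-j}^2 .
\]
The $b_t$ tend to $0$ and infinitely many are positive. So there are arbitrarily large $s$ with $b_s>b_t$ for all $t>s$. The singularity at $\xi^2=-1/b_s$ cannot then cancel, and this proves the claim.

In either case $D(x)$ and $\tilde D(x)$ are supported within a fixed distance of the support of $x$. So (\ref{DD}) is an equality of Laurent polynomials, $P(1/z)D(Pw)=\tilde P(1/z)\tilde D(\tilde Pw)$. It follows that $P$ divides $D(x)$ whenever it divides $x$. The same is true of
\[
G(x)=D(x)-\Big(M_f'(0)-\sum_j\alpha_j\Big)x,
\]
which is $D$ with its linear part removed.

\subsubsection*{Removal of the constraint}
Choose a root $\zeta$ of $P$ which maximizes $\lambda=\min(|\zeta|,|\zeta|^{-1})<1$. We show that
\begin{equation}\label{zeta}
\sum_t\zeta^tG_t(x)=0\qquad\text{for every finitely supported }x.
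\end{equation}
Write $P=P_+P_-$, where the roots of $P_+$ are outside the unit circle and those of $P_-$ inside. There are polynomials $v_\pm$ with $-x\equiv v_+P_-+v_-P_+$ modulo $P$. Put
\[
r_n=z^nP_-\cdot(z^{-n}v_+\bmod P_+)+z^{-n}P_+\cdot(z^nv_-\bmod P_-).
\]
Then $P$ divides $x+r_n$, so (\ref{zeta}) holds at $x+r_n$. The sequence $r_n$ is supported within a fixed distance of $\pm n$. Multiplication by $z^{\mp1}$ modulo $P_\pm$ has spectral radius at most $\lambda$. Hence the terms of $r_n$ are $O(\varepsilon_n)$, where $\varepsilon_n=n^{\deg P}\lambda^n$.

For $t$ within a fixed distance of $\pm n$, (\ref{grad}) gives $G_t(x+r_n)=O(\varepsilon_n^2+\rho^n\varepsilon_n)$. Here the term $M_f(0)(\sigma_t^{-1}-1)$ is $O(\varepsilon_n^2)$ by the claim. As $|\zeta|^t\le C\lambda^{-n}$, these sites contribute $o(1)$ to the sum. The remaining nonzero terms have $t$ in a fixed finite set, where $G_t(x+r_n)\to G_t(x)$. This proves (\ref{zeta}).

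Now choose $n$ with $\alpha_n>0$, and apply (\ref{zeta}) with $x_0=\xi$, $x_n=y$ and all other terms zero. For $t\ne0$, $G_t$ is even in $\xi$. Hence $\partial_\xi G_0=0$ at $\xi=0$. By (\ref{grad}), this means
\[
\alpha_n\,yM_f(y)=\sum_{j\ge1}\alpha_{n+j}\frac{\alpha_jy^2}{1+\alpha_jy^2}\ \ge0\qquad\text{for all }y.
\]
So $f\ge f(0)>0$ on $\R$, which is impossible for a density. \hfill$\square$

\subsection*{Proof of Theorem \ref{T3}}

Suppose that $\tilde\epsilon=(Y_0-\tilde m)/\tilde\sigma$ is independent of $Y_+=(Y_1,Y_2,\dots)$. Let $T(x)=\PP(|\tilde\epsilon|>x)$. By (\ref{shift}), translating $Y_0$ preserves null sets, so $T(x)>0$ for all $x$.

\subsubsection*{An upper bound for the tail}
Fix $N$. Choose $K$ so that the event $A$ on which $|Y_1|,\dots,|Y_N|,|\tilde m|,1/\tilde\sigma$ are all at most $K$ has positive probability. By $(A_6)$, on $\{|Y_0|>x\}$ we have, for $t\ge1$,
\[
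\PP(|Y_t|\le K\mid Y_s,\,s<t)\le C/\sigma_t\le C\theta^{-t}/x .
\]
Hence $\PP(A)\,T(K(x+K))\le\PP(A,\,|Y_0|>x)=O(x^{-N})$. Thus
\begin{equation}\label{light}
T(x)=O(x^{-N})\qquad\text{for every }N.
\end{equation}

\subsubsection*{Constancy of the backward scale}
Let $h$ have finite support in $\{t\ge1\}$. By $(A_6)$, $|u_t|\le|y_t|/c+C_0$. So (\ref{mv}) bounds $|\Delta_h(Y)|$ by an a.s.\ finite function of $Y_+$ alone.

Suppose that $\tilde\sigma(Y_++h)>\tilde\sigma(Y_+)$ with positive probability. We can then find $s<s'$, a constant $K$ and a set $A$ of futures, of positive probability, such that $|\Delta_h|\le K$ and $\tilde\sigma\le s$ on $A$, $\tilde\sigma\ge s'$ on $A+h$, and $|\tilde m|\le K$ on both sets. By (\ref{shift}), $A+h$ has positive probability and
\[
\PP(|Y_0|>x,\ Y_+\in A+h)\le e^K\,\PP(|Y_0|>x,\ Y_+\in A).
\]
Therefore $T((x+K)/s')\le C\,T((x-K)/s)$. So for some $\lambda>1$ and all large $x$, $T(\lambda x)\ge T(x)/C$. This contradicts (\ref{light}). The opposite inequality is excluded in the same way.

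Thus $\tilde\sigma(Y_++h)=\tilde\sigma(Y_+)$ a.s.\ for every $h$. By Fubini's theorem, $\tilde\sigma$ is a.s.\ equal to a function of $(Y_t)_{t>n}$, for each $n$. By $(A_7)$ it is constant.

\subsubsection*{A lower bound for the tail}
By $(A_6)$, $\sigma_{t+1}\ge c\theta(|\epsilon_t|-C_0)\sigma_t$. So at each step the volatility at least doubles with a fixed positive probability. It follows that $\PP(\sigma_0\ge x)\ge x^{-C}$ for large $x$. Choose $b\in(0,1)$ with $\rho<\theta^b$, and put
\[
A_x=\Big\{\sigma_0\ge x,\quad C_0+1\le|\epsilon_0|\le C_0+2,\quad \sum_{t\ge1}(\rho\theta^{-b})^t(1+|\epsilon_t|)^{\kappa+1}\le K\Big\}.
\]
The three conditions are independent, and the series converges a.s. So $\PP(A_x)\ge x^{-C}$ for a suitable fixed $K$ and large $x$.

On $A_x$ we have $|Y_0|\ge x$, hence $\sigma_t\ge c'(\theta^tx)^b$ for all $t\ge0$, with $c'>0$. Let $h$ translate $Y_0$ alone by $\varepsilon x^b$, where $\varepsilon$ is a small constant. On $A_x$, such a translation changes $Y_t-m_t$ and $\sigma_t$ by at most $\sigma_t/2$. Then (\ref{mv}) gives $|\Delta_h|\le K'$ on $A_x$, with $K'$ independent of $x$.

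The translation does not change $\tilde m$. So at least one of the sequences $Y$ and $Y+h$ satisfies $|y_0-\tilde m|\ge\varepsilon x^b/2$. By (\ref{shift}),
\[
x^{-C}\le\PP(A_x)\le(1+e^{K'})\,\PP\big(|Y_0-\tilde m|\ge\varepsilon x^b/2\big).
\]
Since $\tilde\sigma$ is constant, this contradicts (\ref{light}). \hfill$\square$

\subsubsection*{Conclusion}
In the presence of an ARCH effect, reflection of time preserves the class $\mathcal A_\delta$ only for the processes in (c), and then it preserves their law. Theorem \ref{T1} needs no regularity of the innovations. Theorems \ref{T2} and \ref{T3} use $(A_4)$, and we have not determined what happens to them without it.

\section*{Appendix}

We examine the processes in (c), assuming at first only $r>\gamma$. Put $Z_t=\{\alpha^+(Y_t^+)^\delta+\alpha^-(Y_t^-)^\delta\}/\omega$, and suppose first that $d=1$. Given the past, $Z_t$ has the density
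\[
C\,z^{\gamma-1}S^{r-\gamma}(S+z)^{-r},\qquad S=1+Z_{t-1}+\dots+Z_{t-q}.
\]
Define
\[
\pi_q=\Big(1+\sum_{i=1}^qz_i\Big)^{\gamma-r}\prod_{i=1}^qz_i^{\gamma-1},\qquad
\pi_{q+1}=C\Big(1+\sum_{i=1}^{q+1}z_i\Big)^{-r}\prod_{i=1}^{q+1}z_i^{\gamma-1}.
\]
The product of $\pi_q$ and the transition density is $\pi_{q+1}$, which is a symmetric function. Hence $\pi_q$ is an invariant $\sigma$-finite density. Its mass is finite exactly when $r>(q+1)\gamma$. The density of a longer block is the product of $\pi_{q+1}$ over consecutive windows, divided by the product of $\pi_q$ over their overlaps. It is unchanged by reversal.

For general $d$, interleave $d$ independent copies, and attach independent signs with the law of $\operatorname{sign}\epsilon_0$. This gives an invariant $\sigma$-finite measure for the chain of blocks of $qd$ observations. That chain is irreducible, since its $qd$-step transition density is positive on the charged orthants. An irreducible chain with an invariant probability has only one invariant $\sigma$-finite measure, up to a factor \cite[Proposition 10.1.1 and Theorem 10.4.4]{MT}. So a stationary solution exists if and only if $r>(q+1)\gamma$. It then has the law just described, which is reversible.

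\end{document}
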